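# Monotonicity of Opinion Dynamics in Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Friedkin–Johnsen model, each agent repeatedly averages an intrinsic opinion with the opinions of its neighbors. On large Erdős–Rényi graphs above the connectivity threshold, the expected stable opinion is known to be close to that of a mean-field system. We ask whether the error has a sign, and whether agents rely less on their intrinsic opinions as the random network becomes denser. A single new edge can have the opposite effect, so the usual monotone coupling does not answer this question.

Keep each edge of an arbitrary graph independently with probability $p$. We prove that the expected weight of each agent's intrinsic opinion in its own stable opinion decreases with $p$, and that the mean-field system underestimates it. This holds when all agents give their neighbors the same total weight. It also holds for arbitrary weights up to $\sqrt3-1$, and this constant is best possible. Both statements follow from a deterministic inequality on the deletion of a uniformly random edge. As consequences, the discounted annealed Green function of simple random walk on Bernoulli percolation is monotone at every vertex of every graph, and deleting a random edge never decreases Kemeny's constant on average.

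## 1 Introduction

People who hear from more people are expected to depend less on their own initial views. The model of Friedkin and Johnsen [6], in the form studied by Ghaderi and Srikant [7], allows one to make this precise. The agents are the nodes of a graph $G$. At each step, agent $i$ gives weight $\alpha_i$, its *condescendence*, to the average opinion of its neighbors, and weight $1-\alpha_i$ to its intrinsic opinion $x_i(0)$. The opinions converge to a stable vector $x(G,\infty)$ that is linear in $x(0)$. We call the coefficient of $x_o(0)$ in $x_o(G,\infty)$ the *self-weight* $w_o(G)$ of agent $o$. If a decision-maker shifts the intrinsic opinion of $o$, then $w_o(G)$ is the fraction of the shift that $o$ retains.

When the network is random, Gutiérrez-Ramírez, Salas and Verdugo [9] propose to replace the matrix $H(G)$ of the dynamics by its expectation. They prove that the resulting mean-field equilibrium approximates $\mathbf E(x(G,\infty))$ on $\mathbb G(n,p)$ as $n\to\infty$, provided that $p\gg\log(n)/n$ and $\alpha_i\le\bar\alpha<1$. This leaves open the direction of the error, and the dependence on $p$ for a fixed population. We study the following question: *Does the expected self-weight of every agent decrease with $p$, and does the mean-field model always err on the same side?*

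There are two obstacles. First, the self-weight is not monotone in the graph. On the path with consecutive nodes $a,o,b,c$ and common condescendence $\alpha$, deleting the edge $\{a,o\}$ *lowers* $w_o$, by the factor $1-\alpha^2/4$. Second, one cannot work term by term in the series $\sum_kH^k$, as is done in [9]. On $\mathbb G(3,p)$, the diagonal entries of $\mathbf E(H^3)$ increase with $p$ near $p=1$.

### 1.1 Our Contribution and Results

We answer the question for the random subgraph $G_p$ of any graph $G$, with no restriction on size or density. Suppose that all nonzero $\alpha_i$ are equal, or that $\alpha_i\le\sqrt3-1$ for every $i$. Then $\mathbf E(w_o(G_p))$ is decreasing in $p$ and exceeds its mean-field counterpart (Theorem 3.4). For every $\bar\alpha>\sqrt3-1$, both conclusions fail on $\mathbb G(3,p)$ for some profile bounded by $\bar\alpha$ (Theorem 5.3). Thus the parameter $\bar\alpha$ of [9] has a sharp threshold for this question.

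On $\mathbb G(n,p)$ with a common condescendence, the result controls the whole opinion vector. As $p$ grows, every expected stable opinion moves monotonically toward the average intrinsic opinion, and the mean-field model always overstates this movement (Corollary 3.5).

The main technical result is that deleting a uniformly random edge never decreases any self-weight on average (Theorem 3.3). Only edges at $o$ can decrease $w_o$, and we charge these losses to the gains from the other edges. For a common condescendence, the charging uses an explicit nonlinear function of the discounted hitting probabilities (Section 4). For heterogeneous agents, it uses a local estimate that is tight on the triangle (Section 5).

### 1.2 Related Work

Xing and Johansson [16] and Wang, Xing and Johansson [15] bound the distance between the equilibria on a random graph and on its expectation. Like [9], they assume growing degrees and estimate the size of the error, not its sign. In the variant of Bindel, Kleinberg and Oren [2], the equilibrium is $(I+L)^{-1}x(0)$, where $L$ is the Laplacian. There the self-weight decreases with every added edge, so our difficulty does not arise.

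For a common condescendence $\alpha$, the quantity $w_o/(1-\alpha)$ is the generating function of the return probabilities of simple random walk. The closest result we know is due to Lyons, Peled and Schramm [13, Theorem 3.2]. They prove that its expectation is monotone in the mean offspring for Poisson Galton–Watson trees conditioned to survive. Their proof uses the independence of the subtrees at the root and a convexity step, which also appears in our Section 5. We allow arbitrary graphs, but we do not condition on survival. Monotonicity of averaged return probabilities is also known for the continuous-time walk generated by $L$, in stationary or unimodular environments; see Fontes and Mathieu [5], Aldous and Lyons [1], and Lyons [12]. The generator of that walk is monotone in the edge set, unlike that of simple random walk.

This lack of monotonicity is a form of Braess's paradox. It has been studied for the spectral gap by Eldan, Rácz and Schramm [4], and for Kemeny's constant in [3, 10, 11]. Corollary 3.6 shows that, for Kemeny's constant, the paradox disappears after averaging over the edges of the graph. The standard tools we use are Dirichlet's principle [14, Chapter 2] and the Margulis–Russo formula [8, Section 2.4].

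## 2 Notation and Preliminaries

Graphs are simple and undirected, with node set $[n]=\{1,\dots,n\}$ unless stated otherwise. We write $N(i)$ for the set of neighbors of $i$ and $d_i$ for its degree. A *leaf* is a node of degree one. The graph $G-e$ is obtained by deleting the edge $e$ and keeping all nodes. We denote the $i$-th unit vector by $\mathbf 1_i$ and the all-ones vector by $\mathbf 1$.

Throughout, $o$ is a fixed node and $d=d_o$. An edge is a *root edge* if it contains $o$, and an *outer edge* otherwise.

### 2.1 Random Subgraphs Model

For $p\in[0,1]$, the random graph $G_p$ keeps each edge of $G$ independently with probability $p$. When $G$ is the complete graph $K_n$, this is $\mathbb G(n,p)$. The Margulis–Russo formula, obtained by differentiating in each edge probability separately, reads as follows.

**Proposition 2.1.** *For every real function $f$ on the spanning subgraphs of $G$,*
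$$p\,\frac{\mathrm d}{\mathrm dp}\mathbf E(f(G_p))=\mathbf E\Big(\sum_{e\in E(G_p)}\big(f(G_p)-f(G_p-e)\big)\Big).$$

## 3 Opinion Dynamics and Main Results

We use the model and conventions of [9]. Let $\alpha_i\in[0,1)$ and $B=\operatorname{diag}(1-\alpha_i)$. The matrix $H=H(G)$ has $H_{ij}=\alpha_i/d_i$ for $j\in N(i)$, and $H_{ii}=\alpha_i$ if $i$ is isolated. Its other entries are zero. The dynamics $x(t+1)=Hx(t)+Bx(0)$ converge to $x(G,\infty)=(I-H)^{-1}Bx(0)$. We define
$$w_o(G)=(1-\alpha_o)\big[(I-H(G))^{-1}\big]_{oo},\qquad \delta_e(G)=w_o(G-e)-w_o(G).$$

Call a vector $v$ *harmonic at $i$* if $v_i=(Hv)_i$. Since the row sums of $H$ are less than one, the following *comparison principle* holds: if $v\le0$ on a set $U$ and $v\le Hv$ outside $U$, then $v\le0$ everywhere. In particular, values on $U$ have a unique extension that is harmonic outside $U$.

Let $h$ be the vector with $h_o=1$ that is harmonic at all other nodes. Then $0\le h_i\le\alpha_i$ for $i\ne o$. Let $\bar h=\bar h(G)$ be the average of $h$ over $N(o)$, with $\bar h=1$ if $o$ is isolated. For $x(0)=\mathbf 1_o$ the stable opinion is $w_o(G)h$, and its equation at $o$ gives
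$$w_o(G)=\Phi(\bar h(G)),\qquad\text{where }\Phi(t)=\frac{1-\alpha_o}{1-\alpha_ot}.\tag{3.1}$$

When all $\alpha_i$ are positive, define for each edge $e=\{i,j\}$ the positive semidefinite form
$$\mathcal D_e(u,v)=\frac{u_iv_i}{\alpha_i}+\frac{u_jv_j}{\alpha_j}-u_iv_j-u_jv_i.$$
Let $\mathcal D_G=\sum_{e\in E(G)}\mathcal D_e$. We abbreviate $\mathcal D_G(v,v)$ to $\mathcal D_G(v)$, and similarly for other forms.

**Proposition 3.1.** *If all $\alpha_i$ are positive, then for every vector $v$,*
$$\mathcal D_G(h,v)=d\,(1/\alpha_o-\bar h)\,v_o,\qquad\text{and}\qquad\min\{\mathcal D_G(v):v_o=1\}=d\,(1/\alpha_o-\bar h).\tag{3.2}$$
*For every profile $(\alpha_i)$ and every outer edge $e$, we have $\delta_e(G)\ge0$.*

*Proof.* The coefficient of $v_i$ in $\mathcal D_G(h,v)$ is $d_ih_i/\alpha_i-\sum_{j\in N(i)}h_j$, which gives the first identity. Hence $h$ is orthogonal to every vector vanishing at $o$, so $h$ attains the minimum. Deleting an outer edge preserves $d$ and does not increase the minimum, so it does not decrease $\bar h$. Profiles with zero entries follow by continuity. ∎

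### 3.1 Mean-Field Dynamics

The mean-field dynamics of [9] use $\mathbf E(H(G_p))$ in place of $H(G_p)$. We denote their stable solution by $\bar x(\infty)$, and their self-weight by
$$\bar w_o(G,p)=(1-\alpha_o)\big[(I-\mathbf E(H(G_p)))^{-1}\big]_{oo}.$$
Let $\varepsilon_i=(1-p)^{d_i}$ be the probability that $i$ is isolated in $G_p$. By symmetry among the edges at $i$,
$$\big(\mathbf E(H(G_p))\,v\big)_i=\varepsilon_i\alpha_iv_i+(1-\varepsilon_i)\,(H(G)v)_i.\tag{3.3}$$

### 3.2 Formal Statement of Our Monotonicity Results

**Assumption 3.2.** *At least one of the following holds:*

- *(A) All nonzero values $\alpha_i$ are equal.*
- *(B) $\alpha_i\le\sqrt3-1$ for every $i$.*

Case (A) allows fully stubborn agents, and it allows a common condescendence arbitrarily close to one.

**Theorem 3.3.** *Under Assumption 3.2, for every graph $G$ and every agent $o$,*
$$\sum_{e\in E(G)}\big(w_o(G-e)-w_o(G)\big)\ge0.$$

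We prove case (A) in Section 4 and case (B) in Section 5. In both sections **we may assume that $G$ is connected and $d\ge2$**. Indeed, edges outside the component of $o$ have $\delta_e=0$. If $d=1$, deleting the root edge raises $w_o$ to its largest possible value $1$, so every term is nonnegative by Proposition 3.1.

We first derive the consequences.

**Theorem 3.4.** *Suppose that Assumption 3.2 holds, that $\alpha_o>0$, and that $o$ is not isolated in $G$. Then:*

- *(a) The function $p\mapsto\mathbf E(w_o(G_p))$ is strictly decreasing on $[0,1]$.*
- *(b) For every $p\in(0,1)$,*
$$\mathbf E(w_o(G_p))\ \ge\ \varepsilon_o+(1-\varepsilon_o)\,w_o(G)\ >\ \bar w_o(G,p).$$

*Proof.* By Proposition 2.1, $p$ times the derivative in (a) equals $-\mathbf E(\sum_e\delta_e(G_p))$. The sum is nonnegative by Theorem 3.3. It is positive when $G_p$ consists of a single root edge, which has positive probability for $p\in(0,1)$. This proves (a).

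For (b), let $t\in[p,1]$, let $D$ be the degree of $o$ in $G_t$, and set $a_k=1-(1-p/t)^k$ for $k\ge1$ and $a_k=0$ for $k\le 0$. Define
$$\Psi(t)=\mathbf E\big(a_D\,(1-w_o(G_t))\big).$$
An isolated agent has self-weight one, so $\Psi(p)=1-\mathbf E(w_o(G_p))$. Also, $\Psi(1)=(1-\varepsilon_o)(1-w_o(G))$.

Now differentiate using Proposition 2.1. An outer edge contributes $a_D\delta_e$, and a root edge contributes $a_{D-1}\delta_e+(a_D-a_{D-1})(1-w_o(G_t))$. Since $t\,\partial_ta_k=-k(a_k-a_{k-1})$, the explicit dependence on $t$ cancels the last terms. Therefore
$$t\,\Psi'(t)=\mathbf E\Big(a_D\sum_{e\text{ outer}}\delta_e(G_t)+a_{D-1}\sum_{e\text{ root}}\delta_e(G_t)\Big)\ge\mathbf E\Big(a_{D-1}\sum_e\delta_e(G_t)\Big)\ge0,$$
by Proposition 3.1 and Theorem 3.3. Thus $\Psi(p)\le\Psi(1)$, which is the first inequality.

For the second, let $v\ge0$ be the mean-field stable solution for $x(0)=\mathbf 1_o$, so that $v_o=\bar w_o(G,p)$. For $i\ne o$, equation (3.3) gives $(1-\varepsilon_i\alpha_i)v_i=(1-\varepsilon_i)(H(G)v)_i$, and hence $v_i\le(H(G)v)_i$. By comparison, $v\le v_oh$. The equation at $o$ then yields
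$$v_o\le\Phi\big(\varepsilon_o+(1-\varepsilon_o)\bar h\big)<\varepsilon_o\Phi(1)+(1-\varepsilon_o)\Phi(\bar h),$$
because $\Phi$ is strictly convex and $\bar h<1$. We conclude by (3.1). ∎

**Corollary 3.5.** *Let $G\sim\mathbb G(n,p)$ with $n\ge2$, let $\alpha_i=\alpha\in(0,1)$ for all $i$, and let $\mu$ be the average entry of $x(0)$. Then*
$$\mathbf E(x(G,\infty))=\mu\mathbf 1+\theta(p)\,(x(0)-\mu\mathbf 1),\qquad\bar x(\infty)=\mu\mathbf 1+\bar\theta(p)\,(x(0)-\mu\mathbf 1),$$
*where $\theta$ is strictly decreasing and $\theta(p)>\bar\theta(p)>0$ for all $p\in(0,1)$.*

*Proof.* The matrices $\mathbf E((I-H)^{-1})B$ and $(I-\mathbf E(H))^{-1}B$ are stochastic and invariant under relabeling the nodes. So each has the form $\theta I+(1-\theta)\mathbf 1\mathbf 1^\top/n$, whose diagonal entries increase with $\theta$. Now apply Theorem 3.4. Finally, $\bar\theta=(1-\alpha)/(1-\lambda)>0$ for a real eigenvalue $\lambda\le\alpha$ of $\mathbf E(H)$. ∎

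Let $P(G)$ be the transition matrix of simple random walk on $G$, which stays put at isolated nodes. For a finite connected graph, *Kemeny's constant* is $\mathcal K(G)=\sum_{\lambda\ne1}(1-\lambda)^{-1}$, summed over the eigenvalues of $P(G)$ with multiplicity.

**Corollary 3.6.**

- *(a) For every locally finite graph $G$, possibly infinite, every node $o$ and every $\alpha\in(0,1)$, the sum $\sum_{k\ge0}\alpha^k\,\mathbf E([P(G_p)^k]_{oo})$ is nonincreasing in $p$.*
- *(b) For every finite connected graph $G$ with $m\ge1$ edges and no bridge, $\frac1m\sum_e\mathcal K(G-e)\ge\mathcal K(G)$.*

*Proof.* Replacing $G$ by the ball of radius $r$ around $o$ changes the sum in (a) by at most $\alpha^r/(1-\alpha)$. So (a) follows from Theorem 3.4 as $r\to\infty$. For a connected graph, $\operatorname{tr}((I-\alpha P)^{-1})=(1-\alpha)^{-1}+\mathcal K+o(1)$ as $\alpha\to1$. Summing Theorem 3.3 over all agents, dividing by $1-\alpha$, and letting $\alpha\to1$ gives (b). ∎

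## 4 The Deletion Inequality for a Common Condescendence

In this section we prove case (A) of Theorem 3.3. Until the last paragraph, all $\alpha_i$ equal $\alpha\in(0,1)$. Recall that $G$ is connected and $d\ge2$, so $0<h_i\le\alpha$ for $i\ne o$.

Let $\kappa=1-\alpha^2$. We use the rescaled forms $\mathcal E_e=\alpha\mathcal D_e$ and $\mathcal E_G=\alpha\mathcal D_G$, and write $\mathcal E=\mathcal E_G$. For $e=\{i,j\}$,
$$\mathcal E_e(v)=v_i^2+v_j^2-2\alpha v_iv_j=(v_j-\alpha v_i)^2+\kappa v_i^2.\tag{4.1}$$
Set
$$F=\alpha\bar h,\qquad C=d(1-F),\qquad Z=CF,\qquad\sigma(v)=\sum_{j\in N(o)}v_j.$$
By (3.2), $\mathcal E(h,v)=Cv_o$. Directly from the definition, $\mathcal E(\mathbf 1_o,v)=dv_o-\alpha\sigma(v)$. Hence the positive vector $u=h-(1-F)\mathbf 1_o$ satisfies
$$\mathcal E(u,v)=(1-F)\,\alpha\,\sigma(v),\qquad\mathcal E(u)=Z.\tag{4.2}$$

Let $S(G)=F/(1-F)$, which equals $w_o(G)/(1-\alpha)-1$ by (3.1). The Cauchy–Schwarz inequality and (4.2) give
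$$\alpha^2\sigma(v)^2\le d\,S(G)\,\mathcal E_G(v),\qquad\text{with equality for }v=u.\tag{4.3}$$
This holds in every graph in which $o$ is not isolated. Our goal is to prove that $\sum_e\Delta_e\ge0$, where
$$\Delta_e=\frac{S(G-e)}{S(G)}-1.$$

We will bound $\Delta_e$ from below by terms whose sum over all edges is zero. Call a node $i\in N(o)$ *dominant* if $h_i>\frac23\sigma(h)$. Let $s_i=\frac34h_i^2$ if $i$ is dominant, and $s_i=h_i^2$ for every other node $i\neq o$. Define
$$\chi_o=0,\qquad\chi_i=\frac{h_i}{Z-\kappa s_i}\quad(i\ne o).$$
The denominators are positive. Indeed, by (4.1), an edge at $i$ contributes at least $\kappa h_i^2$ to $Z=\mathcal E(u)$, and every other edge contributes a positive amount.

By harmonicity, the maximum of $h$ over $[n]\setminus\{o\}$ is attained in $N(o)$. Therefore a dominant node, if there is one, attains this maximum.

**Lemma 4.1.** *For every outer edge $e$, we have $\Delta_e\ge\mathcal E_e(h,\chi)$.*

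*Proof.* Let $e=\{i,j\}$ with $h_i\ge h_j$, and put
$$X=h_i(h_i-\alpha h_j)>0,\qquad Y=h_j(\alpha h_i-h_j),\qquad\eta=X-Y=\mathcal E_e(u).$$
Then
$$\mathcal E_e(h,\chi)=\frac X{Z-\kappa s_i}-\frac Y{Z-\kappa s_j}.$$
Call a number $y$ *admissible* if some vector $v$ has $\sigma(v)=\sigma(h)$ and $\mathcal E_{G-e}(v)\le Z-y$. In that case, (4.3) for $G-e$ and its equality case for $G$ give $y<Z$ and $\Delta_e\ge y/(Z-y)$. The choice $v=u$ shows that $\eta$ is admissible.

By (4.1), $\eta\ge\kappa h_i^2\ge\kappa\max\{s_i,s_j\}$. If $Y\le0$, it follows that $\mathcal E_e(h,\chi)\le\eta/(Z-\eta)$, and we are done.

Suppose from now on that $Y>0$. Then $h_j<h_i$, so $j$ is not dominant. Let $a=Z-\kappa h_i^2$ and $b=Z-\kappa h_j^2$, and note that $b-a=\kappa(X+Y)$. If $y=\eta+\ell$ is admissible and $\ell\ge0$, then
$$\frac y{Z-y}-\frac\eta a=\frac{Z\ell+y(\eta-\kappa h_i^2)}{a(Z-y)}\ge\frac{Z\ell+\kappa Y^2}{ab},$$
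because $\eta-\kappa h_i^2=Y^2/h_j^2$ and $y\ge\kappa h_j^2$. Since $\eta/a=X/a-Y/b-\kappa Y(X+Y)/(ab)$, we obtain
$$\Delta_e\ge\frac Xa-\frac Yb+\frac{Z\ell-\kappa XY}{ab}.\tag{4.4}$$
We distinguish two cases.

*(a) The node $i$ is dominant.* Take $\ell=0$ in (4.4). Since $b\ge a+\kappa Y$ and $Y\le h_i^2/4$,
$$\Delta_e+\frac Yb\ge\frac Xa\Big(1-\frac{\kappa Y}b\Big)\ge\frac X{a+\kappa Y}\ge\frac X{Z-\frac34\kappa h_i^2},$$
as required.

*(b) The node $i$ is not dominant.* By (4.4), it suffices to show that $\eta+\kappa XY/Z$ is admissible. Let
$$\varphi=h_i\mathbf 1_i-h_j\mathbf 1_j,\qquad\rho=\frac{\sigma(\varphi)}{\sigma(h)}\le\frac23,\qquad\psi=\varphi-\rho u.$$
Then $\sigma(\psi)=0$. By (4.2), $\mathcal E(u,\psi)=0$, and hence $\mathcal E(\psi)\le\mathcal E(\varphi)$.

Neither endpoint of $e$ is a leaf: $d_i=1$ would give $h_i=\alpha h_j<h_j$, and $d_j=1$ would give $Y=0$. Applying (4.1) to the edges at $i$ and to the remaining edges at $j$, we get $Z\ge\kappa(d_ih_i^2+(d_j-1)h_j^2)$. Therefore
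$$\mathcal E(\varphi)=d_ih_i^2+d_jh_j^2+2\alpha h_ih_j\le2\big(d_ih_i^2+(d_j-1)h_j^2\big)\le\frac{2Z}\kappa.$$
Moreover,
$$\mathcal E_e(u,\psi)=X+Y-\rho(X-Y)\ge T,\qquad\text{where }T=\frac{X+5Y}3.$$
For $t=\kappa T/(2Z)$, these estimates give
$$\mathcal E_{G-e}(u+t\psi)\le Z+\frac{2Zt^2}\kappa-\eta-2tT=Z-\eta-\frac{\kappa T^2}{2Z}.$$
Since $T^2\ge\frac{20}9XY\ge2XY$, the proof is complete. ∎

The root edges satisfy the same bound up to a term that averages to zero.

**Lemma 4.2.** *For every root edge $e=\{o,j\}$,*
$$\Delta_e\ge\mathcal E_e(h,\chi)+\frac{\alpha(\bar h-h_j)}{F(C-\kappa)}.$$

*Proof.* Put
$$\omega=1-\frac1d,\qquad C'=C-\kappa,\qquad\xi=\alpha-h_j\ge0,\qquad r=\frac{s_j}F.$$
We have $C'>0$, since $C=\mathcal E(h)\ge d\kappa$ by (4.1). Let $C_e=\min\{\mathcal E_{G-e}(v):v_o=1\}$. By (3.2), $C_e>0$ and $1+S(G-e)=(d-1)/C_e$. Thus
$$F\Delta_e=\frac{\omega C}{C_e}-1,\qquad F\,\mathcal E_e(h,\chi)=-\frac{\xi h_j}{C-\kappa r},\qquad\frac{\alpha(\bar h-h_j)}{C'}=\frac{\omega C+\alpha\xi}{C'}-1.$$
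So the claim is equivalent to
$$\omega C\Big(\frac1{C_e}-\frac1{C'}\Big)\ge\frac{\xi\,\big(\xi C+\kappa(h_j-\alpha r)\big)}{C'(C-\kappa r)}.\tag{4.5}$$
If $\xi=0$, this follows from $C_e\le\mathcal E_{G-e}(h)=C'$. Assume that $\xi>0$.

We first bound $C_e$ with a test vector. Let
$$\pi=\frac{h_j}{\sigma(h)}<1,\qquad W=\sum_{k\in N(j)\setminus\{o\}}h_k,$$
so that $d_jh_j=\alpha(1+W)$. The vector $\tilde h=h-\mathbf 1_o$ satisfies $\mathcal E(\tilde h,v)=\alpha\sigma(v)$ whenever $v_o=0$. Hence $\mathcal E(\tilde h)=dF$, and $z=\mathbf 1_j-\tilde h/\sigma(h)$ is orthogonal to $\tilde h$, with
$$z_j=1-\pi,\qquad\mathcal E(z)=d_j-\frac\alpha{\sigma(h)}=\frac\alpha{h_j}(1-\pi+W).$$
Define $\varphi=\frac{h_j}{dF}\tilde h+\frac{1-\pi}{\mathcal E(z)}z$. Then $\varphi_o=0$ and $\varphi_j=\mathcal E(\varphi)=g$, where
$$g=\frac{h_j^2}{dF}+\gamma,\qquad\gamma=\frac{h_j}\alpha\cdot\frac{(1-\pi)^2}{1-\pi+W}.$$
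For every real $t$, equation (4.1) gives
$$0<C_e\le\mathcal E_{G-e}(h-t\varphi)=C'+t^2g-(\xi+tg)^2.$$
Letting $t\to\infty$ shows that $g<1$. Taking $t=\xi/(1-g)$ gives $C_e\le Q/(1-g)$, where $Q=(1-g)C'-\xi^2$. In particular, $Q>0$ and
$$\frac1{C_e}-\frac1{C'}\ge\frac{\xi^2}{C'Q}.$$
With $\tau=(h_j-\alpha r)/\xi$, inequality (4.5) therefore reduces to
$$Q\,(C+\kappa\tau)\le\omega C\,(C-\kappa r).\tag{4.6}$$

Expanding $Q$ and using $C=d(1-F)$, we find
$$Q=\omega\Big(C-\frac{\kappa h_j^2}F\Big)-\frac{(F-\alpha h_j)^2}F-\gamma C'\ \le\ \omega(C-\kappa r)-\gamma C'.\tag{4.7}$$
This proves (4.6) when $\tau\le0$. Suppose that $\tau>0$. Since (4.7) also gives $Q\le\omega C$, it remains to prove that
$$\gamma C'\ge\omega\kappa\tau.\tag{4.8}$$

Note that $\alpha r=s_j/\bar h$. If $j$ were dominant, then $d\ge2$ would give $\bar h<\frac34h_j$, and so $\tau<0$. Hence $s_j=h_j^2$, and $\tau>0$ means that $h_j<\bar h$. Consequently $1-\pi\ge\omega$. Moreover,
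$$\tau=\frac{h_j(\bar h-h_j)}{\bar h(\alpha-h_j)}\le\frac{h_j}\alpha(1-\pi).$$
Indeed, after clearing denominators this inequality becomes $\bar h-h_j/d\le\omega\alpha$, which holds because $h\le\alpha$ on $N(o)\setminus\{j\}$. It follows that
$$\gamma\ge\tau\,\frac{1-\pi}{1-\pi+W}\ge\frac{\tau\omega}{\omega+W}.$$

Finally, $C=\mathcal E(h,\mathbf 1)=(1-\alpha)\sum_{\{k,l\}\in E(G)}(h_k+h_l)$. The edges at $j$ contribute $(1+\alpha)(1+W)$ to this sum, and each of the other $d-1$ root edges contributes at least $1$. Thus
$$C'\ge\kappa W+(1-\alpha)(d-1)\ge\kappa(W+\omega),$$
where we used $d\ge1+\alpha$. The last two displays give (4.8). ∎

*Proof of Theorem 3.3 in case (A).* If all $\alpha_i$ equal $\alpha>0$, Lemmas 4.1 and 4.2 give
$$\sum_e\Delta_e\ge\mathcal E(h,\chi)+\frac\alpha{F(C-\kappa)}\sum_{j\in N(o)}(\bar h-h_j)=C\chi_o+0=0.$$

Now let $U=\{i:\alpha_i=0\}$ be nonempty. If $o\in U$, then $w_o\equiv1$, so assume that $o\notin U$ and let $\alpha=\alpha_o$. Attach $L_i$ new leaves to each $i\in U$, and give every node condescendence $\alpha$. After eliminating the new leaves, the harmonic equation at $i\in U$ becomes
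$$h_i=\frac{\alpha t_i}{\kappa+d_it_i}\sum_{k\in N(i)}h_k,\qquad t_i=\frac1{L_i},$$
where $d_i$ and $N(i)$ refer to the original graph. So, for $G$ and for each $G-e$, the new self-weight is a rational function of $(t_i)_{i\in U}$. It is regular at $0$, where it equals the original self-weight. Take all $L_i=L$. Deleting a new edge changes one $t_i$ by $O(L^{-2})$, so the new edges contribute $O(1/L)$ in total to the inequality just proved. Letting $L\to\infty$ finishes the proof. ∎

## 5 The Deletion Inequality for Heterogeneous Agents

Let $\beta=\sqrt3-1$, the positive root of $\beta^2+2\beta=2$. We prove case (B) of Theorem 3.3, and then show that $\beta$ cannot be increased.

### 5.1 Condescendence up to $\sqrt3-1$

The constant enters through the following estimate.

**Lemma 5.1.** *Let $i\ne j$ be nodes, and suppose that $\alpha_l\le\beta$ for all other nodes $l$. Let $y$ be harmonic outside $\{i,j\}$, with $y_i=0$ and $y_j=1$. Then $y_l\le\beta/2$ for every $l\in N(i)\setminus\{j\}$.*

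*Proof.* Consider the nondecreasing sequence $q_0=0$, $q_1=\beta/2$, $q_2=1/2$, and $q_r=2/3$ for $r\ge3$. Set $\hat y_l=q_r$ if $l$ is at distance $r$ from $i$ in the graph with $j$ removed. Set $\hat y_l=1$ at all remaining nodes, including $j$.

A node at distance $r\ge1$ has a neighbor at distance $r-1$. If it is also adjacent to $j$, pair these two neighbors. All its other neighbors have value at most $q_{r+1}$. So the average of $\hat y$ over its neighbors is at most
$$\max\Big\{\frac{1+q_{r-1}}2,\ q_{r+1}\Big\}.$$
This equals $1/2$ for $r=1$, equals $(2+\beta)/4$ for $r=2$, and is at most $5/6$ for $r\ge3$. In each case, multiplying by $\beta$ gives at most $q_r$. Hence $\hat y\ge H\hat y$ outside $\{i,j\}$, and $y\le\hat y$ by comparison. ∎

In this range the deletion inequality holds already for $\bar h$, which does not depend on $\alpha_o$.

**Proposition 5.2.** *If $d\ge2$ and $\alpha_i\le\beta$ for all $i\ne o$, then $\sum_e(\bar h(G-e)-\bar h(G))\ge0$.*

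*Proof.* By continuity, we may assume that all $\alpha_i$ are positive. For $j\in N(o)$, let $b_j=d_j-1$ and $\xi_j=1-h_j/\alpha_j$. Let $J$ be the set of neighbors of $o$ that are not leaves. Note that $\xi_j=0$ for $j\in N(o)\setminus J$.

*Outer edges.* Define $t_j=\alpha_j\xi_j/b_j^2$ for $j\in J$, and $t_j=0$ at all other nodes. For an outer edge $e=\{i,l\}$, use the test vector $h+t_i\mathbf 1_i+t_l\mathbf 1_l$ in (3.2) for $G-e$. Since $i$ and $l$ are not adjacent in $G-e$, we get
$$d\,\big(\bar h(G-e)-\bar h(G)\big)\ge\mathcal D_e(h,h+2t)-\sum_{k\in e}\frac{(d_k-1)t_k^2}{\alpha_k}.$$
If $v_o=0$, then $\mathcal D_G(h,v)=0$, and therefore $\sum_{e\text{ outer}}\mathcal D_e(h,v)=\sum_{j\in J}\xi_jv_j$. We apply this to $v=h-\mathbf 1_o+2t$. As each $j\in J$ lies on $b_j$ outer edges,
$$d\sum_{e\text{ outer}}\big(\bar h(G-e)-\bar h(G)\big)\ge\sum_{j\in J}\Big(\xi_jh_j+\frac{\alpha_j\xi_j^2}{b_j^2}\Big).\tag{5.1}$$

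*Root edges.* Let $h^j$ be the vector $h$ of the graph $G-\{o,j\}$, and put
$$\lambda_j=\sum_{l\in N(o)\setminus\{j\}}(h_l-h^j_l).$$
Then $\lambda_j=0$ if $j$ is a leaf, and $\bar h(G-\{o,j\})=(d\bar h-h_j-\lambda_j)/(d-1)$. Summing over $j$ gives
$$d\sum_{e\text{ root}}\big(\bar h(G-e)-\bar h(G)\big)=-\frac d{d-1}\sum_{j\in J}\lambda_j.\tag{5.2}$$

*Comparison.* We compare (5.1) and (5.2) term by term. Fix $j\in J$, and write $b=b_j$ and $\xi=\xi_j$. Let $y$ and $z$ be harmonic outside $\{o,j\}$, with $(y_o,y_j)=(0,1)$ and $(z_o,z_j)=(1,0)$. Then $h=z+h_jy$ and $h^j=z+h^j_jy$. Define
$$c=\sum_{l\in N(o)\setminus\{j\}}y_l=\sum_{l\in N(j)\setminus\{o\}}z_l,\qquad k=b-\alpha_j\sum_{l\in N(j)\setminus\{o\}}y_l\in(0,b].$$
The two expressions for $c$ agree because both equal $-1-\mathcal D_G(y,z)$.

The harmonic equations at $j$ in the two graphs are $(1+k)h_j=\alpha_j(1+c)$ and $kh^j_j=\alpha_jc$. They give
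$$\xi=\frac{k-c}{1+k},\qquad h_j=\frac{\alpha_j(c+\xi)}k,\qquad\lambda_j=c\,(h_j-h^j_j)=\frac{\alpha_jc\,\xi}k.$$
So the joint contribution of $j$ to the right-hand sides of (5.1) and (5.2) is
$$\frac{\alpha_j\xi}k\left[\xi\Big(1+\frac k{b^2}\Big)-\frac c{d-1}\right].\tag{5.3}$$

Lemma 5.1 gives $c/(d-1)\le\beta/2$. With the two nodes exchanged, it also gives $z_l\le\beta/2$ for $l\in N(j)\setminus\{o\}$. For these nodes $y_l+z_l\le\beta$ by comparison, and therefore
$$k-c=\sum_{l\in N(j)\setminus\{o\}}(1-\alpha_jy_l-z_l)\ge b\Big(1-\beta^2-(1-\beta)\frac\beta2\Big)=\frac{b\beta}2.$$
In particular, $\xi>0$. Finally, $(b+k/b)-(1+k)=(b-1)(1-k/b)\ge0$, so
$$\xi\Big(1+\frac k{b^2}\Big)=\frac{k-c}b\cdot\frac{b+k/b}{1+k}\ge\frac\beta2.$$
Hence (5.3) is nonnegative. ∎

*Proof of Theorem 3.3 in case (B).* The function $\Phi$ in (3.1) is convex and nondecreasing. By Proposition 5.2,
$$\sum_e\delta_e(G)\ge\Phi'(\bar h(G))\sum_e\big(\bar h(G-e)-\bar h(G)\big)\ge0.\qquad∎$$

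### 5.2 Sharpness of the Assumption

The next result shows that the constant in (B) is optimal. It also shows that equal stubbornness in (A) cannot be relaxed to stubbornness within any fixed ratio.

**Theorem 5.3.** *Consider either of the following situations.*

- *(a) $G=K_3$, the two agents other than $o$ have condescendence $\bar\alpha\in(\sqrt3-1,1)$, and $\alpha_o>0$ is sufficiently small.*
- *(b) $G=K_n$ with $n\ge3$, $1-\alpha_o=\lambda q$ for a fixed $\lambda>1$, $1-\alpha_i=q$ for $i\ne o$, and $q>0$ is sufficiently small.*

*Then $\sum_e\delta_e(G)<0$. For all $p<1$ close enough to $1$, the function $\mathbf E(w_o(G_p))$ is strictly increasing and is smaller than $\bar w_o(G,p)$.*

*Proof.* In (a), write $a=\bar\alpha$. The value of $\bar h$ is $a/(2-a)$ in the triangle, $a$ after deleting the outer edge, and $a/(2-a^2)$ after deleting a root edge. Since $\Phi(t)=1-\alpha_o+\alpha_ot+O(\alpha_o^2)$,
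$$\sum_e\delta_e(G)=\alpha_o\,\frac{a(1-a)(2-2a-a^2)}{(2-a)(2-a^2)}+O(\alpha_o^2).$$
The coefficient of $\alpha_o$ is negative for $a\in(\beta,1)$.

For (b), consider any connected graph with $m$ edges. Taking $v=\mathbf 1$ in (3.2) and using (3.1), we get
$$w_o=\frac{d\,(1/\alpha_o-1)}{\sum_id_ih_i\,(1/\alpha_i-1)}\ \longrightarrow\ \frac{\lambda d}{(\lambda-1)d+2m}\qquad\text{as }q\to0,$$
because $h\to\mathbf 1$. The limit is a strictly concave function of $d/m$. Deleting a uniformly random edge of $K_n$ leaves a connected graph. The resulting ratio $d/m$ is not constant, and its mean equals its value in $K_n$. Jensen's inequality gives $\sum_e\delta_e(G)<0$ for small $q$.

In both cases, Proposition 2.1 shows that $\mathbf E(w_o(G_p))$ has positive derivative at $p=1$. Since all degrees are at least two, (3.3) gives $\bar w_o(G,p)=w_o(G)+O((1-p)^2)$. The remaining claims follow. ∎

## 6 Final Remarks

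Since $G$ is arbitrary in Theorem 3.4, it may itself be random. Under Assumption 3.2, the expected self-weights therefore do not decrease under independent edge thinning of any random network. This covers stochastic block models whose edge probabilities are scaled by a common factor, and percolated geometric graphs.

Assumption 3.2 is preserved when all $\alpha_i$ are multiplied by $s\in[0,1]$. Hence the matrix $\mathbf E(\phi(H))-\phi(\mathbf E(H))$ studied in [9] has nonnegative diagonal whenever $\phi(x)=\int_0^1(1-sx)^{-1}\nu(\mathrm ds)$ for a finite positive measure $\nu$. We do not know whether monotonicity holds for even powers or for the exponential. A related question for Galton–Watson trees is raised in [13, Section 6].

Our proofs use the symmetry of the network, and monotonicity fails for directed graphs at every level of condescendence. Take a star with arcs in both directions and a common $\alpha\in(0,1)$, and keep each arc independently with probability $p>0$. As the number of leaves grows, $\bar h$ at the center tends to $\alpha p$. Its expected self-weight then tends to $(1-\alpha)/(1-\alpha^2p)$, which increases with $p$. We leave open whether Corollary 3.5 holds for directed Erdős–Rényi graphs, and what the exact threshold on $\bar\alpha$ is for $\mathbb G(n,p)$ with a given $n\ge4$.

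## References

[1] D. Aldous and R. Lyons. Processes on unimodular random networks. *Electronic Journal of Probability* 12 (2007), 1454–1508.

[2] D. Bindel, J. Kleinberg, and S. Oren. How bad is forming your own opinion? In *FOCS* (2011), 57–66.

[3] M. Bodirsky, L. Ciardo, and M. Kang. The Kemeny–Braess paradox in random graphs. arXiv:2610.24143 (2026).

[4] R. Eldan, M. Z. Rácz, and T. Schramm. Braess's paradox for the spectral gap in random graphs and delocalization of eigenvectors. *Random Structures & Algorithms* 50 (2017), 584–611.

[5] L. R. G. Fontes and P. Mathieu. On symmetric random walks with random conductances on $\mathbb Z^d$. *Probability Theory and Related Fields* 134 (2006), 565–602.

[6] N. E. Friedkin and E. C. Johnsen. Social influence networks and opinion change. *Advances in Group Processes* 16 (1999), 1–29.

[7] J. Ghaderi and R. Srikant. Opinion dynamics in social networks with stubborn agents: equilibrium and convergence rate. *Automatica* 50 (2014), 3209–3215.

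[8] G. Grimmett. *Percolation*, second edition. Springer, 1999.

[9] J. Gutiérrez-Ramírez, D. Salas, and V. Verdugo. Mean-field concentration of opinion dynamics in random graphs. arXiv:2412.03207 (2024).

[10] S. Kirkland, Y. Li, J. McAlister, and X. Zhang. Edge addition and the change in Kemeny's constant. arXiv:2306.04005 (2023).

[11] S. Kirkland and Z. Zeng. Kemeny's constant and an analogue of Braess' paradox for trees. *Electronic Journal of Linear Algebra* 31 (2016), 444–464.

[12] R. Lyons. Monotonicity of average return probabilities for random walks in random environments. arXiv:1705.07451 (2017).

[13] R. Lyons, R. Peled, and O. Schramm. Growth of the number of spanning trees of the Erdős–Rényi giant component. *Combinatorics, Probability and Computing* 17 (2008), 711–726.

[14] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[15] L. Wang, Y. Xing, and K. H. Johansson. On final opinions of the Friedkin–Johnsen model over random graphs with partially stubborn community. arXiv:2409.05063 (2024).

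[16] Y. Xing and K. H. Johansson. Concentration in gossip opinion dynamics over random graphs. *SIAM Journal on Control and Optimization* 62 (2024), 1521–1545.
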